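# Completeness of Passivity-Based Gain-Scheduled Control with Scheduling Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear controllers can be built by gain-scheduling finitely many linear time-invariant (LTI), very strictly passive (VSP) subcontrollers. All controllers considered are finite-dimensional and have $n\ge2$ channels. With scheduling matrices, every exponentially stable, VSP, linear time-varying controller with piecewise continuous, eventually periodic coefficients is realized exactly. On a finite horizon, neither stability nor periodicity is needed. A uniformly stable and uniformly VSP parameter-varying controller with bounded parameter rates is approximated in induced norm, uniformly over its parameter trajectories, by one bank of subcontrollers and a causal scheduler. In contrast, on a finite horizon, scalar scheduling signals approximate a controller if and only if its dissipation form is separable between time and channels. In general, $n$ signals per scheduling matrix are necessary and sufficient for approximation. The finite-gain counterpart of the architecture is shown to be incomplete by an unbounded factor.

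## I. Introduction

A passive plant in negative feedback with a very strictly passive (VSP) controller is $\mathcal L_2$-stable, whatever the values of the plant parameters [1]. For broad classes of linear systems, passivity is also necessary for stability against all passive environments [2]. It is therefore desirable to adapt a controller to changing operating conditions without giving up passivity.

In [3], [4], this is done by placing subcontrollers in parallel and multiplying the input and output of each by the same scalar signal. Moalemi and Forbes [5] replace the signals by matrices, prove that the VSP property is retained, and report better tracking in simulation. The architecture is extended to QSR-dissipative subsystems in [6]. These results are sufficient conditions. They leave open how much performance is lost by adopting the architecture, and whether matrices achieve anything that a larger, better tuned bank with scalar signals cannot.

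This paper answers both questions for finite-dimensional linear controllers with $n\ge2$ channels and linear time-invariant (LTI) subcontrollers.

1. *Matrix scheduling is complete.* Theorem 1 is a converse to [5]. An exponentially stable, eventually periodic controller is VSP if and only if it equals a matrix-scheduled controller. On a finite horizon, every VSP linear time-varying (LTV) controller has this form, so the architecture loses nothing relative to that class for any plant and any cost.
2. *The schedule need not be known in advance.* Theorem 2 approximates uniformly stable and uniformly VSP parameter-varying controllers, under a rate bound, with a fixed bank and a causal dynamic scheduler.
3. *Scalar scheduling is not complete.* Theorem 3 characterizes the finite-horizon closure of the controllers obtained with $k$ signals per scheduling matrix. The closures increase strictly until $k=n$.
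4. *Completeness does not carry over to gain bounds.* Theorem 4 gives controllers of gain at most one whose scheduled realizations certify only an arbitrarily large gain.

The closest earlier work is time-varying network synthesis. Spaulding [7] gives a parallel, Foster-type synthesis in the lossless case. Anderson and Moylan [8] and Marcus and Willems [9] treat lossy systems by state-space methods, in which a time-varying network closes loops around the storage elements. The architecture of [5] allows no such loops, so every pole is frozen inside a subcontroller. The proofs below also draw on orthonormal basis expansions of parameter-varying systems [10] and on the Schmidt number from quantum information theory [11].

Section II fixes notation, and Section III presents the architecture and three lemmas. The theorems are proved in Section IV and illustrated in Section V. Section VI concludes.

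## II. Preliminaries

### A. Notation

Throughout, $n\ge2$, $t\ge0$, and initial states are zero unless stated otherwise. The standard basis vectors are $e_a$, the conjugate transpose is $(\cdot)^*$, and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. The $\mathcal L_2$ inner product and norm on $[0,T]$ are $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_{2T}$, with $T$ omitted when infinite. The induced $\mathcal L_2$ norm of a system is $\|\mathcal K\|$. A matrix function is identified with the corresponding multiplication operator.

Piecewise continuous functions are right-continuous, with left limits and finitely many jumps on bounded intervals. Functions are *eventually periodic* if they have a common period for $t\ge t_0$. This includes functions that are eventually constant.

### B. Definitions

**Definition 1 (LTV system).** An LTV system $\mathcal K$ is given by
$$\dot x=A(t)x+B(t)u,\qquad y=C(t)x+D(t)u,$$
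with real, bounded, piecewise continuous coefficients. With $\Xi$ the transition matrix, its *kernel* is $h(t,\tau)=C(t)\Xi(t,\tau)B(\tau)$ for $t>\tau$. The system is *stable* if
$$\|\Xi(t,\tau)\|\le\mu e^{-\lambda(t-\tau)},\qquad t\ge\tau,\tag{1}$$
for some $\mu,\lambda>0$. For a square system, write $R=D+D^{\mathsf T}$.

**Definition 2 (VSP).** A square LTV system is VSP if $\langle u,\mathcal Ku\rangle_T\ge\delta\|u\|_{2T}^2+\varepsilon\|\mathcal Ku\|_{2T}^2$ for some $\delta,\varepsilon>0$ and all $u$ and $T$. It is passive if this holds with $\delta=\varepsilon=0$.

For a stable system, or on a finite horizon, the gain is finite. The VSP property is then equivalent to
$$\langle u,\mathcal Ku\rangle_T\ge\delta\|u\|_{2T}^2\quad\text{for some }\delta>0\text{ and all }u,T.\tag{2}$$

## III. Problem Formulation

### A. Matrix-Gain-Scheduling Architecture

A *subcontroller* is a stable, real-rational, $n\times n$ LTI system that is VSP. A finite list of subcontrollers is a *bank*. After its positive weights are absorbed, the controller of [5] is
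$$\bar{\mathcal G}=\sum_{i=1}^N\Phi_i^{\mathsf T}\,\mathcal G_i\,\Phi_i,\qquad\Phi_i(t)\in\mathbb R^{n\times n}.\tag{3}$$

**Definition 3 (Admissible scheduling matrices).** The $\Phi_i$ are *admissible* if they are bounded and piecewise continuous and, for some $\nu>0$ and every $t$, at least one $\Phi_i(t)$ has smallest singular value at least $\nu$. The set of controllers (3) with admissible scheduling matrices is $\mathcal M$.

This is the strong activity condition of [5], imposed uniformly in time. Every member of $\mathcal M$ is a stable LTV system. It is VSP because $\langle u,\bar{\mathcal G}u\rangle_T=\sum_i\langle\Phi_iu,\mathcal G_i\Phi_iu\rangle_T$.

Two conventions are used. First, a $2\times2$ VSP system with a $2\times n$ scheduling matrix is a term of (3), after padding the former with an identity block and the latter with zero rows. Second, a scalar transfer function with complex coefficients is regarded as a real $2\times2$ system acting on $\mathbb C\cong\mathbb R^2$.

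### B. Properties of the Architecture

**Lemma 1.** If a stable LTV system $\Delta$ satisfies $\langle u,\Delta u\rangle=0$ for all $u\in\mathcal L_2$, then $\Delta$ is multiplication by a skew-symmetric matrix function.

*Proof.* Let $u_1$ be supported in $[0,T]$ and $u_2$ in $[T,\infty)$. Causality gives $\langle u_1,\Delta u_2\rangle=0$, so polarization gives $\langle u_2,\Delta u_1\rangle=0$. Since $T$ is arbitrary, the kernel vanishes. The hypothesis then gives $D+D^{\mathsf T}=0$. ∎

The following consequence of partial fractions is also used. A bounded, Hermitian, rational function $\Pi(\omega)$ of $\omega\in\mathbb R$ equals $H(j\omega)+H(j\omega)^*$ for a stable proper rational $H$. If $\Pi(-\omega)=\overline{\Pi(\omega)}$, then $H$ can be taken real.

The next lemma splits a passive LTI system of any size into subcontrollers.

**Lemma 2.** Let $\mathcal H$ be a stable, passive, real-rational $m\times m$ LTI system, and let $\eta,c>0$. There is a bank with the following property. Whenever $\Theta(t)\in\mathbb R^{m\times n}$ and $E(t)\in\mathbb R^{n\times n}$ are piecewise continuous and bounded by $c$, with $E+E^{\mathsf T}\succeq\eta I$, the system
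$$\Theta^{\mathsf T}\mathcal H\,\Theta+E$$
has the form (3) with this bank. The scheduling matrices are admissible and are fixed continuous functions of $(\Theta(t),E(t))$.

*Proof.* Set $\epsilon=\eta/(4c^2)$ and $\Pi(\omega)=H(j\omega)+H(j\omega)^*+2\epsilon I$, where $H$ is the transfer matrix of $\mathcal H$. Through $\omega=\tan(\theta/2)$, regard $\Pi$ as a continuous function on a circle. Trigonometric polynomials in $\theta$ are bounded rational functions of $\omega$.

Choose $m^2$ rank-one matrices $vv^*$ that form a real basis of the Hermitian matrices, scaled so that their sum $Z$ satisfies $Z\preceq\epsilon I$. Then $\Pi-Z\succeq0$. By a partition of unity and the Weierstrass theorem, $\Pi-Z$ is approximated uniformly by a finite sum
$$\sum_ap_a(\omega)\big(\Pi(\omega_a)-Z\big),$$
where the $p_a$ are strictly positive trigonometric polynomials. The difference between $\Pi$ and this sum is rational and uniformly close to $Z$. For a close enough approximation, its coordinates in the chosen basis are therefore rational and at least $1/2$. Splitting each $\Pi(\omega_a)-Z$ into rank-one terms gives the exact finite expansion
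$$\Pi(\omega)=\sum_ir_i(\omega)v_iv_i^*,$$
where each $r_i$ is rational, bounded, and bounded below by a positive constant.

Write $r_i(\omega)=2\operatorname{Re}g_i(j\omega)$ with $g_i$ stable and proper. The associated real $2\times2$ system $\mathcal G_i$ is VSP. Define $M_i\in\mathbb R^{2\times m}$ by $M_iu=v_i^*u\in\mathbb C$. By Parseval's identity, $\mathcal H+\epsilon I$ and $\sum_iM_i^{\mathsf T}\mathcal G_iM_i$ have the same quadratic form. By Lemma 1, they differ by a skew-symmetric matrix $S_0$, which is constant. Thus
$$\Theta^{\mathsf T}\mathcal H\Theta+E=\sum_i(M_i\Theta)^{\mathsf T}\mathcal G_i(M_i\Theta)+E',\qquad E'=E+\Theta^{\mathsf T}(S_0-\epsilon I)\Theta,$$
and $E'+E'^{\mathsf T}\succeq(\eta/2)I$.

Write the skew part of $E'$ as $\sum_{a<b}\sigma_{ab}(e_be_a^{\mathsf T}-e_ae_b^{\mathsf T})$. This equals $\sum_{a<b}\Phi_{ab}^{\mathsf T}J\Phi_{ab}$ with $\Phi_{ab}=[\,e_a\ \ \sigma_{ab}e_b\,]^{\mathsf T}$. For a small $\epsilon'>0$ depending only on $\mathcal H$, $\eta$, $c$, and $n$, the matrix
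$$E'-\sum_{a<b}\Phi_{ab}^{\mathsf T}(J+\epsilon'I)\Phi_{ab}$$
is symmetric and at least $(\eta/8)I$. Add the VSP gains $J+\epsilon'I$ to the bank, together with the gain $I$ scheduled by the square root of this matrix. The last term makes the scheduling matrices admissible. ∎

For a symmetric, locally Lipschitz $P(t)$, differentiation along trajectories gives
$$2u^{\mathsf T}y-\frac{d}{dt}x^{\mathsf T}Px=\begin{bmatrix}x\\u\end{bmatrix}^{\mathsf T}\Sigma_P\begin{bmatrix}x\\u\end{bmatrix},\quad\Sigma_P=\begin{bmatrix}-\dot P-A^{\mathsf T}P-PA&C^{\mathsf T}-PB\\C-B^{\mathsf T}P&R\end{bmatrix}.\tag{4}$$
The next lemma is a standard form of the Kalman–Yakubovich–Popov lemma (cf. [1], [8]). It is proved here because uniform constants are needed.

**Lemma 3.** Suppose (1) and (2) hold on $[0,T]$. There are $\eta,c>0$, depending only on $\delta,\mu,\lambda$ and the coefficient bounds, such that $R\succeq2\eta I$ and
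$$-\dot P-A^{\mathsf T}P-PA=\eta I+(C^{\mathsf T}-PB)(R-\eta I)^{-1}(C^{\mathsf T}-PB)^{\mathsf T}\tag{5}$$
has a solution $P_T$ on $[0,T]$ with $P_T(T)=0$ and $0\preceq P_T\preceq cI$. If the hypotheses hold for all $T$, then $P_T(t)$ is nondecreasing in $T$.

*Proof.* Short pulses in (2) give $R\succeq2\delta I$. Let $c_0$ bound the gain from $u$ to $x$, and set $\eta=\delta/(1+c_0^2)$. For $x(t)=x_0$, consider
$$\mathcal J(u)=\int_t^T\big(2u^{\mathsf T}y-\eta|x|^2-\eta|u|^2\big)\,d\tau.$$
Separating the free and forced responses gives $\mathcal J(u)\ge\delta\|u\|_2^2-c_1|x_0|\|u\|_2-c_1|x_0|^2$ for a uniform constant $c_1$. Also $\mathcal J(0)\le0$. Hence $-c|x_0|^2\le\inf\mathcal J\le0$.

Wherever $P_T$ exists, (5) shows that $\Sigma_{P_T}-\eta I\succeq0$ and that its quadratic form vanishes under a linear state feedback. By (4), $\inf\mathcal J=-x_0^{\mathsf T}P_T(t)x_0$. This bounds $P_T$ and excludes finite escape. Extending an input by zero to a longer horizon cannot increase $\mathcal J$, which gives monotonicity. ∎

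## IV. Main Contribution

### A. Exact Realization with Scheduling Matrices

**Theorem 1.** A stable $n\times n$ LTV system with eventually periodic coefficients belongs to $\mathcal M$ if and only if it is VSP.

The proof perturbs the storage function, leaving the controller unchanged, until the dissipated energy is the squared output of an LTI filter.

*Proof.* Only sufficiency remains to be shown.

*Step 1: Constant state matrix.* Let $T_p$ be the period for $t\ge t_0$. The matrix $\Xi(t_0+2T_p,t_0)$ is the square of a real invertible matrix, so it equals $e^{2T_pA_0}$ for a real $A_0$. By (1), $A_0$ is Hurwitz. The Floquet transformation $\Xi(t,t_0)e^{-A_0(t-t_0)}$ is eventually periodic and has a bounded inverse. After applying it, $A$ is constant and Hurwitz, while $B,C,D$ remain eventually periodic.

*Step 2: Choice of storage function.* By Lemma 3, $P=\lim_{T\to\infty}P_T$ exists and is bounded. It solves (5) by dominated convergence in the integral form of that equation. Shifting $t\ge t_0$ and $T$ by a period leaves $P_T(t)$ unchanged, so $P$ is eventually periodic. The right side $S(t)$ of (5) is therefore piecewise continuous and eventually periodic, and
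$$\Sigma_P\succeq\eta I,\qquad P(t)=\int_0^\infty e^{A^{\mathsf T}r}S(t+r)e^{Ar}\,dr.\tag{6}$$

Fix $\kappa>0$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, eventually periodic, and equal to one near the jumps of $S$. Set
$$S_1=(1-\chi)S+\chi\|S\|_\infty I+\kappa I.$$
Then $S_1$ is continuous and $S_1\succeq S+\kappa I$. If the support of $\chi$ is thin enough, then $\sup_t\int_t^{t+1}\|S_1-S\|\le2\kappa$.

The square root $S_1^{1/2}$ is a continuous periodic function plus a continuous function that vanishes for large $t$. By the Weierstrass theorems, it is approximated uniformly by a square matrix $L(t)$ that is a trigonometric polynomial plus a polynomial in $e^{-t}$. Hence $L$ can be chosen so that
$$L^{\mathsf T}L\succeq S,\qquad\sup_t\int_t^{t+1}\|L^{\mathsf T}L-S\|\le3\kappa.$$

Define $\tilde P$ by the integral in (6), with $L^{\mathsf T}L$ in place of $S$. Then $\|\tilde P-P\|_\infty=O(\kappa)$, and the upper left block of $\Sigma_{\tilde P}$ is $L^{\mathsf T}L$. Passing from $\Sigma_P$ to $\Sigma_{\tilde P}$ increases that block, changes the off-diagonal blocks by $O(\kappa)$, and leaves $R$ unchanged. Therefore $\Sigma_{\tilde P}\succeq(\eta/2)I$ for small $\kappa$.

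*Step 3: Factorization.* The matrix $L$ has a bounded inverse. Set $Y=L^{-\mathsf T}(C^{\mathsf T}-\tilde PB)$ and $R_1=R-Y^{\mathsf T}Y$. As a Schur complement of $\Sigma_{\tilde P}$, the matrix $R_1$ is at least $(\eta/2)I$. For $u\in\mathcal L_2$, the state tends to zero, so integrating (4) gives
$$2\langle u,\mathcal Ku\rangle=\|Lx+Yu\|_2^2+\langle u,R_1u\rangle.\tag{7}$$

Let $f_1,\dots,f_q$ be the constant, the sines and cosines in pairs, and the decaying exponentials that occur in $L$. The addition formulas give $L(\tau+r)=\sum_lL_l(r)f_l(\tau)$, where the entries of $L_l$ lie in the span of these functions. Consequently,
$$L(t)x(t)=\sum_{l=1}^q\int_0^tL_l(t-\tau)e^{A(t-\tau)}\,f_l(\tau)B(\tau)u(\tau)\,d\tau.$$
Each $L_l(r)e^{Ar}$ is the impulse response of a stable rational system $\mathcal W_l$. Thus $Lx+Yu=\mathcal W\Theta u$, where
$$\mathcal W=\begin{bmatrix}I&\mathcal W_1&\cdots&\mathcal W_q\end{bmatrix},\qquad\Theta=\begin{bmatrix}Y^{\mathsf T}&f_1B^{\mathsf T}&\cdots&f_qB^{\mathsf T}\end{bmatrix}^{\mathsf T},$$
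and $\Theta$ is bounded.

*Step 4: Realization.* Let $W$ be the transfer matrix of $\mathcal W$. Choose a stable real-rational $H$ with $H(j\omega)+H(j\omega)^*=W(j\omega)^*W(j\omega)$. The corresponding system $\mathcal H$ is passive. By (7), $\mathcal K$ and $\Theta^{\mathsf T}\mathcal H\Theta+R_1/2$ have the same quadratic form. Lemma 1 gives
$$\mathcal K=\Theta^{\mathsf T}\mathcal H\Theta+E,\qquad E+E^{\mathsf T}=R_1,$$
with $E$ bounded and piecewise continuous. Lemma 2 now shows that $\mathcal K\in\mathcal M$. ∎

**Corollary 1.** On a finite horizon $[0,T]$, the members of $\mathcal M$ are exactly the LTV systems that are VSP on that horizon. The two classes therefore have the same infimal cost, for any linear or nonlinear plant and any cost determined by the controller's input-output map on $[0,T]$.

*Proof.* Extend the coefficients by $(A,B,C,D)=(-I,0,0,I)$ for $t\ge T$, and apply Theorem 1. ∎

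On the infinite horizon, "eventually periodic" cannot be weakened to "asymptotically periodic."

**Proposition 1.** The stable VSP system $\dot x=-\big(1+(1+t)^{-1/2}\big)x+u$, $y=x+u$, does not belong to $\mathcal M$.

*Proof.* Set $\alpha(t)=t+2\sqrt{1+t}$. Membership would give a constant matrix $F$ and bounded vector functions $b,c$ with
$$c(t)^{\mathsf T}e^{F(t-\tau)}b(\tau)=e^{\alpha(\tau)-\alpha(t)},\qquad t>\tau.$$
The span of $\{e^{-F\tau}b(\tau):\tau<t\}$ is a fixed space $V$ for all large $t$. On $V$, the functional $\ell(v)=e^{\alpha(t)}c(t)^{\mathsf T}e^{Ft}v$ takes the value $e^{\alpha(\tau)}$ at $e^{-F\tau}b(\tau)$. It is therefore independent of large $t$.

Let $d(t)=\min\{|e^{Ft}v|:v\in V,\ \ell(v)=1\}$. The definition of $\ell$ gives $1\le e^{\alpha(t)}|c(t)|d(t)$. The choice $v=e^{-\alpha(t)}e^{-Ft}b(t)$ gives $d(t)\le e^{-\alpha(t)}|b(t)|$. Hence $\log d(t)=-\alpha(t)+O(1)$.

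On the other hand, take $v_0$ with $\ell(v_0)=1$ and a basis $v_1,\dots,v_r$ of $\ker\ell$. Then
$$d(t)=\frac{|e^{Ft}v_0\wedge e^{Ft}v_1\wedge\cdots\wedge e^{Ft}v_r|}{|e^{Ft}v_1\wedge\cdots\wedge e^{Ft}v_r|},$$
where an empty product is one. Both wedge products are nonzero solutions of constant-coefficient linear differential equations. Therefore $\log d(t)=\sigma t+O(\log t)$ for some $\sigma$, which contradicts the form of $\alpha$. ∎

### B. Scheduling in Real Time

Now let $A,B,C,D$ be continuous functions of a measured parameter $\rho$ in a compact set. Let $\mathcal R$ be a set of parameter trajectories with a common Lipschitz constant, and let $\mathcal K_\rho$ be the controller along $\rho\in\mathcal R$.

**Theorem 2.** Suppose (1) and (2) hold with the same constants for all $\rho\in\mathcal R$. For every $\epsilon>0$, there are a single bank and a finite-dimensional causal filter, driven by $\rho$ alone, that generates admissible scheduling matrices with
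$$\|\mathcal K_\rho-\bar{\mathcal G}_\rho\|\le\epsilon\qquad\text{for all }\rho\in\mathcal R.$$

*Proof.* The coefficients $(A^{\mathsf T},C^{\mathsf T},B^{\mathsf T},D^{\mathsf T})(T-t)$ define the time-reversed adjoint on $[0,T]$, which satisfies (1) and (2) with the same constants. Applying Lemma 3 to it, for every $T$, shows that the solution of
$$\dot Q=AQ+QA^{\mathsf T}+FF^{\mathsf T},\quad Q(0)=0,\qquad F=\begin{bmatrix}\sqrt\eta\,I&(B-QC^{\mathsf T})(R-\eta I)^{-1/2}\end{bmatrix},\tag{8}$$
is bounded uniformly in $t$ and $\rho$. With $V=\begin{bmatrix}0&(R-\eta I)^{1/2}\end{bmatrix}$,
$$B=FV^{\mathsf T}+QC^{\mathsf T},\qquad R=VV^{\mathsf T}+\eta I.$$
Set $w_t(r)=C(t)\Xi(t,t-r)F(t-r)$ for $0\le r\le t$, and $w_t(r)=0$ for $r>t$. Solving (8) by variation of constants shows that the kernel of $\mathcal K_\rho$ is
$$h(t,\tau)=w_t(t-\tau)V(\tau)^{\mathsf T}+\int_0^\infty w_t(t-\tau+r)\,w_\tau(r)^{\mathsf T}dr.\tag{9}$$

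Use the Hilbert norm $\|w\|_\lambda^2=\int_0^\infty\|w(r)\|_F^2e^{\lambda r}dr$. The functions $w_t$, over all $t$ and $\rho$, are bounded by a common multiple of $e^{-\lambda r}$. They are equicontinuous on $[0,t]$, because $\rho$ and $Q$ are uniformly Lipschitz. By the Kolmogorov–Riesz theorem, they form a precompact set.

Rescaled Laguerre polynomials $p_l$, of degree $l-1$, give an orthonormal basis $g_l(r)=p_l(r)e^{-\lambda r}$. By precompactness, for every $\kappa>0$ there is an $m$ such that the projections
$$\tilde w_t=\sum_{l=1}^mX_l(t)g_l,\qquad X_l(t)=\int_0^tw_t(r)p_l(r)\,dr,$$
satisfy $\|w_t-\tilde w_t\|_\lambda\le\kappa$ for all $t$ and $\rho$. The $X_l$ are uniformly bounded. They are linear combinations of $CY_1,\dots,CY_m$, where
$$\dot Y_1=AY_1+F,\qquad\dot Y_l=AY_l+Y_{l-1},\qquad Y_l(0)=0.\tag{10}$$

Define a stable rational system $\mathcal H_0$, indexed by $0,\dots,m$, as follows. Its $(0,0)$ entry is $1/2$, and the rest of row $0$ is zero. For $l,l'\ge1$, its $(l,0)$ and $(l,l')$ entries have impulse responses $g_l(t)$ and $\int_0^\infty g_l(t+r)g_{l'}(r)\,dr$. Then $H_0(j\omega)+H_0(j\omega)^*=\hat g\hat g^*$, where $\hat g=(1,\hat g_1,\dots,\hat g_m)^{\mathsf T}$ and hats denote Fourier transforms. Thus $\mathcal H_0$ is passive.

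Set $\Theta=[V\ X_1\ \cdots\ X_m]^{\mathsf T}$ and $E=D-VV^{\mathsf T}/2$, so that $E+E^{\mathsf T}=\eta I$. The system
$$\bar{\mathcal G}_\rho=\Theta^{\mathsf T}(\mathcal H_0\otimes I)\Theta+E$$
has feedthrough $D$, and its kernel is (9) with $\tilde w$ in place of $w$. Lemma 2 writes it in the form (3), with a bank that is independent of $\rho$. The scheduling matrices are functions of $\rho(t)$ and the states of (8) and (10).

It remains to bound the error. For $v\in\mathcal L_2$, the Cauchy–Schwarz inequality gives
$$\Big|\int_0^t(w_t-\tilde w_t)(t-\tau)v(\tau)\,d\tau\Big|^2\le\kappa^2\int_0^te^{-\lambda(t-\tau)}|v(\tau)|^2d\tau.$$
The first term of (9) therefore contributes at most $\kappa\|V\|_\infty/\sqrt\lambda$ to the induced norm. With $c=\sup_{t,\rho}\|w_t\|_\lambda$, the error in the second term is at most $2c\kappa e^{-\lambda(t-\tau)/2}$ pointwise, which contributes at most $4c\kappa/\lambda$. Choosing $\kappa$ small completes the proof. ∎

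### C. Scheduling Signals Versus Scheduling Matrices

Fix a finite horizon $[0,T]$. Let $\mathcal M_k$ consist of the controllers (3) in which each scheduling matrix has the form
$$\Phi_i(t)=\sum_{l=1}^ks_{il}(t)M_{il},$$
with real piecewise continuous signals $s_{il}$ and constant matrices $M_{il}$. No activity condition is imposed. The induced-norm closure $\overline{\mathcal M}_k$ is a convex cone. The scalar architecture $\Phi_i=s_iI$ of [3], [4] has closure $\overline{\mathcal M}_1$, because $M^{\mathsf T}\mathcal GM+\epsilon I$ is a subcontroller whenever $\mathcal G$ is.

**Definition 4 (Schmidt number, after [11]).** For $f\in\mathcal L_2([0,T],\mathbb C^m)$, the *dissipation form* of $\mathcal K$ is
$$q_f(U)=2\operatorname{Re}\langle Uf,\mathcal KUf\rangle_T,\qquad U\in\mathbb C^{n\times m}.$$
The system has *Schmidt number at most $k$* if, for every $m$ and $f$, the form $q_f$ is a finite sum of terms $|\operatorname{tr}(Z^*U)|^2$ with $\operatorname{rank}Z\le k$. For $k=1$, it is called *separable*.

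For fixed $m$, such sums form a closed convex cone, by Carathéodory's theorem and the compactness of the normalized generators.

**Theorem 3.** An LTV system on $[0,T]$ belongs to $\overline{\mathcal M}_k$ if and only if it has Schmidt number at most $k$. Moreover,
$$\overline{\mathcal M}_1\subsetneq\overline{\mathcal M}_2\subsetneq\cdots\subsetneq\overline{\mathcal M}_n,$$
and $\overline{\mathcal M}_n$ contains every passive LTV system on $[0,T]$.

*Proof.* *Necessity.* Consider one term of (3), with $\Phi=\sum_ls_lM_l$ and $\Pi(\omega)=G(j\omega)+G(j\omega)^*$. Extending signals by zero, Parseval's identity gives
$$q_f(U)=\frac1{2\pi}\int\Big|\Pi(\omega)^{1/2}\sum_{l=1}^kM_lU\,\widehat{s_lf}(\omega)\Big|^2d\omega.$$
Each component of the vector in the integrand has the form $\operatorname{tr}(Z^*U)$ with $\operatorname{rank}Z\le k$. The closed cone is preserved by integrals, sums, and limits.

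*Sufficiency.* Let $\mathcal C$ be the set of Hermitian kernels $h\in\mathcal L_2([0,T]^2,\mathbb C^{n\times n})$ such that the causal operator with kernel $\operatorname{Re}h(t,\tau)$, $t>\tau$, lies in $\overline{\mathcal M}_k$. The $\mathcal L_2$ norm of a kernel, which is the Hilbert–Schmidt norm, dominates the induced norm. Hence $\mathcal C$ is a closed convex cone, and so it is weakly closed.

*Step 1: Generators.* It is first shown that $\xi(t)\xi(\tau)^*\in\mathcal C$ whenever $\xi=\sum_{l\le k}f_lz_l$, with $f_l\in\mathcal L_2$ and $z_l\in\mathbb C^n$. By density, take the $f_l$ continuous. As in single-sideband modulation, set
$$s_l(t)=2\operatorname{Re}\big(f_l(t)e^{-j\omega t}\big),\qquad\zeta=\sum_ls_lz_l,\qquad\xi_\omega=e^{j\omega t}\zeta.$$
The scheduling matrix defined by $\Phi(t)u=\zeta(t)^*u\in\mathbb C$ uses $k$ real signals. Applied to $1/(s-j\omega)$, it produces the kernel $\operatorname{Re}\xi_\omega(t)\xi_\omega(\tau)^*$. On $[0,T]$, this system is the limit of the VSP systems $\epsilon+1/(s+\epsilon-j\omega)$, so $\xi_\omega\xi_\omega^*\in\mathcal C$.

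Since $\xi_\omega=\xi+e^{2j\omega t}\sum_l\bar f_lz_l$, the bounded family $\xi_\omega$ converges weakly to $\xi$ as $\omega\to\infty$. Then $\xi_\omega\xi_\omega^*$ converges weakly to $\xi\xi^*$, which proves the claim.

*Step 2: Feedthrough.* Any piecewise continuous gain with positive semidefinite symmetric part lies in $\overline{\mathcal M}_1$. To see this, approximate it by a step function and use indicator functions as scheduling signals.

Now let $\mathcal K$ have Schmidt number at most $k$. Then $\mathcal K$ is passive, so $R\succeq0$. The skew part of $D$ lies in $\overline{\mathcal M}_1$ and does not affect $q_f$, so it can be removed. Adding an arbitrarily small positive semidefinite gain makes $R$ a step function and preserves the bound on the Schmidt number. It therefore suffices to treat $D=R/2$, with $R=R_a$ on finitely many intervals $I_a$.

*Step 3: Decomposition.* Write $\mathcal D=\mathcal K+\mathcal K^*=R+\mathcal D_0$, where $\mathcal D_0$ is Hilbert–Schmidt. Let $\Lambda$ be the scalar operator with kernel $\frac\beta2e^{-\beta|t-\tau|}$ when $t$ and $\tau$ lie in the same $I_a$, and zero otherwise. It is Hilbert–Schmidt, satisfies $0\preceq\Lambda\preceq I$, commutes with $R$, and converges strongly to $I$ as $\beta\to\infty$.

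The system $\mathcal K_\beta=\sum_a1_{I_a}\frac{s}{s+\beta}\frac{R_a}{2}1_{I_a}$ lies in $\overline{\mathcal M}_1$. The difference $\mathcal K-\mathcal K_\beta$ has no feedthrough, and its kernel is the causal part of
$$\mathcal D_0+\Lambda R=\Lambda\mathcal D\Lambda+(\Lambda-\Lambda^2)R+(\mathcal D_0-\Lambda\mathcal D_0\Lambda).\tag{11}$$
The third term tends to zero in Hilbert–Schmidt norm. The second is a sum of positive semidefinite scalar kernels multiplied by the $R_a$. Its eigenfunction expansion and Step 1 place it in $\mathcal C$.

For the first term, truncate $\Lambda$ to $\Lambda_m$, with orthonormal eigenfunctions $f=(f_1,\dots,f_m)^{\mathsf T}$ and diagonal eigenvalue matrix $\Delta$. Then $\Lambda_mu=Uf$ with $U=\big(\int_0^Tuf^*dt\big)\Delta$, and
$$\langle u,\Lambda_m\mathcal D\Lambda_mu\rangle_T=q_f(U)=\sum_Z|\langle Z\Delta f,u\rangle_T|^2.$$
Each $Z$ has rank at most $k$, so Step 1 gives $\Lambda_m\mathcal D\Lambda_m\in\mathcal C$. Letting $m\to\infty$ gives $\Lambda\mathcal D\Lambda\in\mathcal C$. Letting $\beta\to\infty$ in (11) now proves that $\mathcal K\in\overline{\mathcal M}_k$.

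*The hierarchy.* For a passive system, $q_f$ is a sum of squares, and every $Z$ has rank at most $n$. This proves the claim about $\overline{\mathcal M}_n$.

For $r=k+1\le n$, take real, continuous, orthonormal $f_1,\dots,f_r$, and set $b=\sum_lf_le_l$. The VSP system $\delta I+b\,s^{-1}b^{\mathsf T}$ lies in $\overline{\mathcal M}_r$ by Step 1. For $U$ supported on its first $r$ rows, $q_f(U)=2\delta\|U\|_F^2+|\operatorname{tr}U|^2$. Since $|\operatorname{tr}Z|^2\le k\|Z\|_F^2$ when $\operatorname{rank}Z\le k$, Schmidt number at most $k$ requires
$$q_f(I_r)\le k\sum_{a,a'\le r}q_f(e_ae_{a'}^{\mathsf T}).\tag{12}$$
Here (12) reads $r^2+2\delta r\le kr+2\delta kr^2$, which fails for small $\delta$. ∎

### D. Finite-Gain Scheduling

In the finite-gain architecture of [6], the input and output matrices are independent:
$$\bar{\mathcal G}=\sum_i\Phi_{y,i}\,\mathcal G_i\,\Phi_{u,i}.$$
Here the $\mathcal G_i$ are arbitrary stable $n\times n$ LTI systems. The gains of the parts certify that $\|\bar{\mathcal G}\|\le\gamma$, where
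$$\gamma=\max_i\|\mathcal G_i\|\cdot\sup_t\Big\|\sum_i\Phi_{y,i}\Phi_{y,i}^{\mathsf T}\Big\|^{1/2}\cdot\sup_t\Big\|\sum_i\Phi_{u,i}^{\mathsf T}\Phi_{u,i}\Big\|^{1/2}.$$
An analogue of Theorem 1 would realize every eventually periodic contraction with $\gamma$ close to one. This fails even approximately.

**Theorem 4.** For every odd prime $p$, there is a stable LTV system $\mathcal K$, with eventually constant coefficients and $\|\mathcal K\|\le1$, such that $\|\bar{\mathcal G}-\mathcal K\|\le1/4$ implies $\gamma\ge p^{1/4}/(30n)$.

*Proof.* Let $m_{ab}=e^{2\pi ja^2b/p}$ for $0\le a,b<p$. This matrix contains each row of the Fourier matrix at most twice, so $\|m\|\le\sqrt{2p}$. Let $\varphi_b$ be the $\mathcal L_2$-normalized indicator of $[b,b+\sigma)$, where $\sigma=1/(4\pi\sqrt{2p})$. Let $\mathcal K$ act on the first channel only, by
$$\mathcal Ku=(2p)^{-1/2}\sum_{a,b}(\operatorname{Re}m_{ab})\,\varphi_{p+a}\langle\varphi_b,u\rangle.$$
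This is a contraction. It is realized by $p$ integrators, with $(A,B,C)=(-I,0,0)$ for $t\ge2p$.

Define $\ell(\mathcal X)=\sum_{a,b}m_{ab}\langle\varphi_{p+a}e_1,\mathcal X\varphi_be_1\rangle$. The trace norm of $m$ is at most $p^{3/2}$, so $|\ell(\mathcal X)|\le p^{3/2}\|\mathcal X\|$. Also $\sum_{a,b}(\operatorname{Re}m_{ab})^2\ge p^2/2$, so $\operatorname{Re}\ell(\mathcal K)\ge p^{3/2}/\sqrt8$. Hence
$$|\ell(\bar{\mathcal G})|\ge p^{3/2}/10.\tag{13}$$

The upper bound uses a standard differencing argument for trilinear oscillatory sums (cf. [12]). For vectors $x,y,c$, with $x$ and $y$ extended by zero, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{a,b}m_{ab}c_{a-b}x_ay_b\Big|^2\le|c|^2\sum_{|d|<p}\sum_{a,b}m_{a+d,b+d}\,\bar m_{ab}\,x_{a+d}\bar x_a\,y_{b+d}\bar y_b.$$
The term $d=0$ equals $|x|^2|y|^2$. For $d\ne0$, the matrix $m_{a+d,b+d}\bar m_{ab}$ equals $e^{4\pi jabd/p}$ up to unimodular row and column factors, so it has norm $\sqrt p$. Applying Cauchy–Schwarz in $d$ yields
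$$\Big|\sum_{a,b}m_{ab}c_{a-b}x_ay_b\Big|\le(1+\sqrt p)^{1/2}|c||x||y|.\tag{14}$$

Consider a scalar term $\psi g\phi$, with $g$ LTI and $\psi,\phi$ real signals. Translate $\phi\varphi_b$ and $\psi\varphi_{p+a}$ to $[0,\sigma)$. Let $y_b(\omega)$ be the Fourier transform of the former and $x_a(\omega)$ the conjugate transform of the latter. Then
$$\ell(\psi g\phi)=\frac1{2\pi}\int g(j\omega)\sum_{a,b}m_{ab}e^{j\omega(p+a-b)}x_a(\omega)y_b(\omega)\,d\omega.$$
Write $X^2=\sum_a\|\psi\varphi_{p+a}\|_2^2$ and $Y^2=\sum_b\|\phi\varphi_b\|_2^2$. Substitute $\omega+\theta$ for $\omega$ and average over $\theta\in[0,2\pi]$.

Because the supports have length $\sigma$, replacing $x(\omega+\theta)$ and $y(\omega+\theta)$ by $x(\omega)$ and $y(\omega)$ changes the result by at most $4\pi\sigma\|m\|\|g\|XY\le\|g\|XY$. After this replacement, the integrand has the form (14) with
$$c_r=\frac1{2\pi}\int_0^{2\pi}g(j\omega+j\theta)e^{j(\omega+\theta)(p+r)}d\theta.$$
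Bessel's inequality gives $|c|\le\|g\|$. Therefore $|\ell(\psi g\phi)|\le3p^{1/4}\|g\|XY$.

The $(1,1)$ entry of $\bar{\mathcal G}$ is a sum of such terms, with $n^2$ terms for each $i$. Summing with Cauchy–Schwarz gives $|\ell(\bar{\mathcal G})|\le3np^{5/4}\gamma$. Comparison with (13) completes the proof. ∎

### E. Discussion

Choosing the bank and the scheduling matrices jointly appears to be a nonconvex problem. For linear plants on a finite horizon, Corollary 1 removes this difficulty. Let $\mathcal G_0$ be a passive LTV plant with no feedthrough, and set $\mathcal Q=\mathcal K(I+\mathcal G_0\mathcal K)^{-1}$. This is a bijection between LTV systems on $[0,T]$. Substituting $u=(I-\mathcal G_0\mathcal Q)r$ in (2) shows that $\mathcal K\in\mathcal M$ if and only if
$$\langle r,\mathcal Qr\rangle_T-\langle\mathcal Qr,\mathcal G_0\mathcal Qr\rangle_T\ge\delta\|r\|_{2T}^2\quad\text{for some }\delta>0\text{ and all }r.$$
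The left side is concave in $\mathcal Q$, and the closed-loop maps are affine in $\mathcal Q$. The closed loops reachable by matrix scheduling therefore form a convex, though infinite-dimensional, set. The convexity of the passivity constraint in $\mathcal Q$ is shown for LTI systems in [13]. What Corollary 1 adds is that every feasible $\mathcal Q$ comes from a controller (3).

The results have limits. The bank in Theorems 1 and 2 depends on the target controller, and no bound on its size is given. The scheduler in Theorem 2 has memory. Theorems 3 and 4 assume LTI subcontrollers and schedules that do not depend on the controller input.

## V. Application Example

### A. A Controller with a Moving Pole

Let $n=2$ and $\delta>0$, and consider the VSP controller
$$\dot x=-\Big(1+\frac{\sin t\cos t}{1+\cos^2t}\Big)x+u,\qquad y=x+2\delta u.$$
With $w(t)=1+\cos^2t$, its kernel is $e^{-(t-\tau)}\sqrt{w(t)/w(\tau)}\,I$. Define
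$$\Gamma=\operatorname{diag}(2,1),\qquad G(s)=\Gamma\big((s+1)I-J\big)^{-1}+\delta\Gamma,\qquad\phi(t)=\frac1{\sqrt{w(t)}}\begin{bmatrix}\cos t\\\sin t\end{bmatrix}.$$
The system $G$ is VSP, since $\Gamma(J-I)+(J-I)^{\mathsf T}\Gamma\prec0$. Moreover, $\phi^{\mathsf T}\Gamma\phi=1$ and $e^{J(t-\tau)}\phi(\tau)=\sqrt{w(t)/w(\tau)}\,\phi(t)$. The controller therefore equals (3) with
$$G_1=G_2=G,\quad G_3=\delta I,\qquad\Phi_1=\phi e_1^{\mathsf T},\quad\Phi_2=\phi e_2^{\mathsf T},\quad\Phi_3=I.$$
The moving pole is reproduced exactly by subcontrollers with poles fixed at $-1\pm j$.

### B. Comparison

Consider a planar tool that is to be restrained by a series spring and damper along the rotating axis $b(t)=(\cos\Omega t,\sin\Omega t)^{\mathsf T}$, with $\Omega\neq0$. The desired map from velocity to force is
$$\mathcal K_\star=b\,\frac{\beta}{s+\beta}\,b^{\mathsf T}+\delta I,\qquad\beta,\delta>0.$$
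It has gain $1+\delta$ and belongs to $\mathcal M$ by Theorem 1.

Apply the four unit velocities $u_a=U_ab$, where
$$U_0=I,\qquad U_1=J,\qquad U_2=\operatorname{diag}(1,-1),\qquad U_3=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
Let $\mathsf P_a$ be the mean power absorbed on $[0,T]$. The matrices $U_a/\sqrt2$ are an orthonormal basis, so (12) with $k=1$ and $r=2$ shows that every scalar-scheduled controller satisfies
$$\mathsf P_0\le\mathsf P_1+\mathsf P_2+\mathsf P_3.$$
Scalar scheduling thus cannot damp motion along the axis without also damping the other three motions.

For $\mathcal K_\star$, the products $b^{\mathsf T}u_a$ are $1$, $0$, $\cos2\Omega t$, and $\sin2\Omega t$. As $T\to\infty$,
$$\mathsf P_0-\mathsf P_1-\mathsf P_2-\mathsf P_3\to1-\frac{\beta^2}{\beta^2+4\Omega^2}-2\delta.$$
Each $\mathsf P_a$ changes by at most $\|\bar{\mathcal G}-\mathcal K_\star\|$ when $\mathcal K_\star$ is replaced by $\bar{\mathcal G}$. Hence every scalar-scheduled $\bar{\mathcal G}$ satisfies
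$$\|\bar{\mathcal G}-\mathcal K_\star\|\ge d:=\frac{\Omega^2}{\beta^2+4\Omega^2}-\frac\delta2.$$
For $\Omega=\beta$ and $\delta=10^{-4}$, the error exceeds $0.199$, regardless of the number and order of the subcontrollers and the choice of signals.

When $d>0$, the gap persists in closed loop. Let $\mathcal G_0$ be any stable passive LTV plant, and define $\mathcal Q$ and $\mathcal Q_\star$ from $\bar{\mathcal G}$ and $\mathcal K_\star$ as in Section IV-E. The identity $\bar{\mathcal G}-\mathcal K_\star=(I+\bar{\mathcal G}\mathcal G_0)(\mathcal Q-\mathcal Q_\star)(I+\mathcal G_0\mathcal K_\star)$ gives
$$\|\mathcal Q-\mathcal Q_\star\|\ge\frac{d}{c\,(c+d\|\mathcal G_0\|)},\qquad c=1+(1+\delta)\|\mathcal G_0\|.$$
With scheduling matrices, this error can be made zero.

## VI. Closing Remarks

For two or more channels, matrix scheduling of LTI subcontrollers realizes every finite-dimensional VSP linear controller on a finite horizon, and every stable, eventually periodic one on the infinite horizon. With a causal dynamic scheduler, it also approximates rate-bounded parameter-varying controllers that are uniformly stable and uniformly VSP. Scalar scheduling approximates only the separable controllers, so the advantage of matrices cannot be recovered by enlarging or retuning the bank. The finite-gain architecture has no comparable completeness property. The smallest bank needed for a given controller remains to be determined.
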